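# Column-coherent matrix decomposition is W[1]-hard for one binary row but has a linear-time approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** A column-coherent decomposition approximates an $n\times m$ matrix $X$ by a product $WS$, where the $k$ rows of $S$ are indicators of intervals. Tatti (2023) proved that minimizing the error is **NP**-hard and inapproximable, and conjectured that the problem is fixed-parameter tractable in $k$. We refute the conjecture, unless $\mathbf{FPT}=\mathbf{W[1]}$: the problem is **NP**-hard and **W[1]**-hard even if $X$ is a single row of zeros and ones. For general matrices it is at least as hard as detecting a clique of size $2k-2$, which is exactly the exponent of exhaustive search. In contrast, approximation is fixed-parameter tractable. We find a $(1+\epsilon)$-approximation deterministically in $\mathcal O(nm+nk^2/\epsilon^4)+\mathcal O(k/\epsilon^4)^k$ time. A second algorithm runs in $\mathcal O(nm)+\mathcal O(1/\epsilon)^{(n+4)k}$ time, which is single-exponential in $k$ for a fixed number of rows. The exponent of $1/\epsilon$ must grow with $k$, unless $\mathbf{FPT}=\mathbf{W[1]}$.

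**Keywords** Matrix decomposition · Consecutive ones property · Parameterized complexity · Approximation scheme

## 1 Introduction

A low-rank factorization is easier to interpret when one factor has a simple shape. For time series, a natural shape is a time interval. Tatti (2023) formalized this as the problem Dcmp: approximate $X$ by $WS$, where $S$ consists of a constant row and $k-1$ possibly overlapping intervals.

The main complexity result of that paper is that Dcmp is **NP**-hard and inapproximable, even for $n=1$. The proof encodes Subset-Sum with large integers and asks whether the error can be zero. It leaves open the case of small $k$, which is the case that arises in applications. Here Tatti gave an exhaustive search over $\mathcal O(m^{2k-2})$ matrices, showed that optimizing $S$ for a fixed $W$ is fixed-parameter tractable, and conjectured the same for Dcmp.

We determine the parameterized complexity of both exact and approximate decomposition, see Table 1.

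**Table 1** Summary of the results. Here $C$ is an absolute constant.

| Question | Tatti (2023) | This paper |
|---|---|---|
| Hardness for $n=1$ | **NP**-hard with large entries | **NP**-hard with 0/1 entries (Prop. 3.1) |
| Tractability in $k$ | Conjectured | **W[1]**-hard for one 0/1 row (Prop. 3.1) |
| Exact exponent | At most $2k-2$ | At least that of $(2k-2)$-Clique (Prop. 4.1) |
| Approximation | None in polynomial time | $1+\epsilon$ in $\mathcal O(nm+nk^2/\epsilon^4)+(Ck/\epsilon^4)^k$ time (Prop. 5.1) |
| Approximation, few rows | None in polynomial time | $1+\epsilon$ in $\mathcal O(nm)+(C/\epsilon)^{(n+4)k}$ time (Prop. 6.1) |

The hardness proof cannot use zero-error instances, since testing for zero error is fixed-parameter tractable. Instead, we build short stretches of data whose prefix sums follow a square root. Such a stretch has many equally good fits, and the choice among them selects the weight of an interval from a prescribed list.

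Both algorithms first reduce the candidate end points to $\mathcal O(k/\epsilon^2)$ positions. The first then enumerates the intervals. The second avoids enumerating how the end points are paired, by viewing a decomposition as a circulation and recovering its graph with a dynamic program.

Section 2 fixes the notation. Sections 3 and 4 contain the reductions, and Sects. 5 and 6 the algorithms. Earlier work is discussed in Sect. 7, and open questions in Sect. 8.

## 2 Preliminaries and problem definition

A binary matrix is a *C1P matrix* if its first row consists of ones and each other row is the indicator of an interval of columns. We allow empty intervals, which have the same effect as zero weights.

**Problem 2.1** (Dcmp) The input is $X\in\mathbb R^{n\times m}$ and an integer $k\ge2$. Minimize the *cost* $\|X-WS\|_F^2$ over $W\in\mathbb R^{n\times k}$ and C1P matrices $S$ of size $k\times m$.

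We write OPT for the optimal cost and set $K=2k-2$. Approximation ratios refer to the cost, so they also hold for the unsquared norm. We assume $0<\epsilon\le1$, and $C$ denotes absolute constants. The algorithms output $S$ as a list of intervals. Their running times count arithmetic operations and comparisons, and in Sect. 6 also square roots.

*Position* $p$ lies between columns $p$ and $p+1$. It is a *breakpoint* of $S$ if these columns differ. There are at most $K$ breakpoints. If $P$ is the orthogonal projection onto the row space of $S$, then the best $W$ gives $WS=XP$, at cost

$$\|X\|_F^2-\operatorname{tr}(X^TXP).\tag{1}$$

Our reductions start from Clique, which asks whether a graph $G$ with vertices $1,\dots,N$ has a clique of size $h$. This problem is **NP**-hard, and **W[1]**-hard with parameter $h$ (Downey and Fellows 1995). We may assume that $2\le h\le N$ and that $G$ has an edge.

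## 3 Hardness for a single binary row

**Proposition 3.1** *Given $G$ and $h$, one can compute in polynomial time a row $X\in\{0,1\}^{1\times m}$ and a rational $\theta$ with the following property for $k=3h^2-h+1$. If $G$ has an $h$-clique, then $\mathrm{OPT}\le\theta$. Otherwise $\mathrm{OPT}\ge\theta+1$.*

*In particular, Dcmp is **NP**-hard, and **W[1]**-hard with parameter $k$, even for a single binary row.*

We encode the clique as a circulation, the circulation as a fit to a step function, and the step function as a binary row.

### 3.1 From cliques to circulations

Let $\sigma(v)=v+(hN+1)v^2$. Form a digraph with a node $o$, a node for each $i\in[h]$, and a node for each pair $\{i,j\}\subseteq[h]$. Each arc $a$ has a list $A_a$ of allowed values:

- the arc $o\to i$ has the list $\{(h-1)\sigma(v)\mid v\in[N]\}$;
- the arc $i\to\{i,j\}$ has the list $\{\sigma(v)\mid v\in[N]\}$;
- the arc $\{i,j\}\to o$ has the list $\{\sigma(u)+\sigma(v)\mid uv\in E(G)\}$.

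Number the arcs $1,\dots,q$, where $q=(3h^2-h)/2$. Note that $k=2q+1$. All listed values are at most $U=h\sigma(N)$. A *valid circulation* is a choice of $f_a\in A_a$ such that inflow equals outflow at every node.

**Lemma 3.1** *A valid circulation exists if and only if $G$ has an $h$-clique.*

*Proof* Given a clique $v_1,\dots,v_h$, send $\sigma(v_i)$ units around each cycle $o\to i\to\{i,j\}\to o$. This is a valid circulation.

Conversely, let $o\to i$ carry $(h-1)\sigma(v_i)$, and let $i\to\{i,j\}$ carry $\sigma(v_{ij})$. A sum of at most $h$ values of $\sigma$ determines both the sum of the arguments and the sum of their squares. Conservation at $i$ therefore gives $\sum_{j\ne i}(v_{ij}-v_i)^2=0$. Conservation at $\{i,j\}$ then gives an edge $uv$ with $v_i+v_j=u+v$ and $v_i^2+v_j^2=u^2+v^2$. Hence $\{v_i,v_j\}=\{u,v\}$. □

### 3.2 From circulations to step functions

A *fit* is a function $z=w_0+\sum_{i=1}^{k-1}w_i\mathbf 1_{J_i}$, where each $J_i$ is a real interval of the form $(l,r]$. We construct a step function $x$ on a range $(0,\Lambda]$, and define the cost of $z$ as $\int(x-z)^2$. The construction uses the numbers

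$$\gamma=\frac1{24q^2},\quad \lambda=\frac{\gamma}{2q^3U^2},\quad D=\frac{256q^2U}{\lambda},\quad \Theta=4q^2DU,\quad R=\Big(\frac{3q\Theta}{\gamma}\Big)^2 .$$

These numbers and their inverses are polynomially bounded in $N$.

Each arc $a$ has two *nominal intervals*: $I_a^+$ with weight $aD$, and $I_a^-$ with weight $(q+a)D$. We place their $4q$ end points from left to right in groups.

1. First comes one group for each node. It contains, in any order, the left ends of $I_a^+$ for the entering arcs and the left ends of $I_a^-$ for the leaving arcs. Consecutive points of the group are separated by *spacers* of length $\lambda$.
2. Then comes one group for each arc $a$. It consists of the right end of $I_a^-$, a *selector* of length 1, and the right end of $I_a^+$.

We put an *anchor* of length $R$ between consecutive groups and at both ends of the range. The anchors, spacers and selectors are the *pieces*, numbered $0,\dots,4q$. Let $y$ be the weighted sum of the nominal intervals, and let $y_j$ be its value on piece $j$.

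On anchors and spacers we set $x=y$. To define $x$ on the selector of arc $a$, identify the selector with $(0,1]$ and write $d=aD$. If $y'$ is the value of $y$ on the next anchor, then $y=y'+d$ on the selector. For $u\in A_a$, let

$$p_u=\frac{d^2}{(d+u)^2}\in[1/2,1].$$

Let $F$ interpolate $d\sqrt t$ linearly between the knots $0$ and $p_u$, $u\in A_a$, and stay constant after the last knot. We set $x=y'+F'$ on the selector.

The function $F$ is concave and nondecreasing, with initial slope $d+\max A_a$. Since the nominal weights sum to at most $3q^2D$, we have $0\le x\le4q^2D$ everywhere.

Let $c_a(w,p)$ be the cost, on this selector, of the function equal to $y'+w$ on $(0,p]$ and to $y'$ on $(p,1]$. Put $\kappa_a=\int_0^1(F')^2-d^2$.

**Lemma 3.2** *We have $0\le\kappa_a\le3qDU$, and $c_a(d+u,p_u)=\kappa_a$ for every $u\in A_a$. Moreover, for all $g\in\mathbb R$ and $p\in[0,1]$,*

$$c_a(d+g,p)\ge\kappa_a+\min\big(d^2,\ \tfrac12\operatorname{dist}(g,A_a)^2\big).$$

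*Proof* Expanding the square gives $c_a(w,p)=\kappa_a+d^2-2wF(p)+w^2p$. As a function of $p$, this is affine between knots and nondecreasing after the last knot. Its minimum is thus attained at a knot. At $p=0$ it equals $\kappa_a+d^2$. Since $F(p_u)=(d+u)p_u$ and $d^2=(d+u)^2p_u$, we also have

$$c_a(w,p_u)=\kappa_a+p_u(w-d-u)^2 .$$

This proves everything except the upper bound on $\kappa_a$. For $u=\max A_a$, the cost $c_a(d+u,p_u)$ is incurred only on $(p_u,1]$. Hence $\kappa_a\le(1-p_u)(d+u)^2=2du+u^2\le3qDU$. □

Let $\kappa=\sum_a\kappa_a$. Note that $\kappa+2\gamma\le\Theta$.

**Lemma 3.3** *If a valid circulation exists, then some fit $z$ with $0\le z\le4q^2D$ has cost at most $\kappa+\gamma$.*

*Proof* Start from the nominal intervals. Add $f_a$ to the weight of $I_a^+$, subtract $f_a$ from the weight of $I_a^-$, and move the right end of $I_a^+$ to the point $p_{f_a}$ of its selector. The weights stay positive and their sum is unchanged, which bounds $z$.

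The net change of $z-y$ across each group is zero, so $z=y$ on the anchors. The selectors cost $\kappa$ by Lemma 3.2. There are at most $2q$ spacers, and $|z-y|\le qU$ on each. They cost at most $2q\lambda(qU)^2=\gamma$. □

**Lemma 3.4** *If some fit $z$ has cost at most $\kappa+2\gamma$, then a valid circulation exists.*

*Proof* We first show that $z$ pairs its end points in the same way as $y$.

The *core* of an anchor or a spacer is the whole piece. The core of a selector is the part before its first positive knot. On the core of piece $j$, the function $x$ is constant and within $U$ of $y_j$. Every core has length at least $\lambda$.

The cost of $z$ is at most $\Theta$. Hence we can choose an interior point $t_j$ of each core, not an end point of any $J_i$, such that

$$|z(t_j)-x(t_j)|\le\sqrt{\Theta/\text{length of the core}}\le D/8.$$

Write $z_j=z(t_j)$ and $\xi_j=z_j-y_j$. Then $|\xi_j|\le D/8+U<D/4$ for all $j$. For anchors we have the stronger bound

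$$|\xi_j|\le\eta,\qquad\text{where}\quad \eta=\sqrt{\Theta/R}=\frac{\gamma}{3q\sqrt\Theta}.$$

As $|y_j-y_{j-1}|\ge D$, we get $|z_j-z_{j-1}|>D/2$. Each of the $4q$ gaps $(t_{j-1},t_j)$ therefore contains an end point of some $J_i$. There are only $4q$ end points, counted with multiplicity, so each gap contains exactly one.

The jumps of $z$ at the two ends of $J_i$ cancel. The corresponding jumps of $y$ thus have a sum of absolute value less than $D$. The nominal weights are distinct multiples of $D$, so these two jumps belong to the same nominal interval.

Next we extract an approximate circulation. Let $g_a^\pm$ be the increment $\xi_j-\xi_{j-1}$ at the left end of $I_a^\pm$. By the above, the increment at its right end is $-g_a^\pm$. Every group lies between two anchors, so its increments have a sum of absolute value at most $2\eta$. That is, for every arc and every node, respectively,

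$$|g_a^++g_a^-|\le2\eta,\qquad \Big|\sum_{a\text{ in}}g_a^++\sum_{a\text{ out}}g_a^-\Big|\le2\eta.$$

Consequently,

$$\Big|\sum_{a\text{ in}}g_a^+-\sum_{a\text{ out}}g_a^+\Big|\le2(q+1)\eta<\frac12.\tag{2}$$

Finally, we show that $g_a^+$ is close to $A_a$. Let piece $j$ be the selector of $a$. On this piece $z$ takes the values $z_{j-1},z_j,z_{j+1}$ in this order, where the first and the last may be absent. The part with value $z_{j-1}$ precedes $t_j$, so it lies in the core. There

$$|x-z_{j-1}|>D/2-D/8>|x-z_j|.$$

Replacing $z_{j-1}$ by $z_j$ on this part therefore does not increase the cost.

Now subtract $\xi_{j+1}$ on the whole selector. By the triangle inequality, its cost grows by at most $2\eta\sqrt\Theta+\eta^2\le\gamma/q$. The two values become $y'+d+g_a^+$ and $y'$, so the new cost is $c_a(d+g_a^+,p)$ for some $p$.

The new costs of the selectors sum to at most $\kappa+3\gamma$. Since $d^2>3\gamma$, Lemma 3.2 yields values $f_a\in A_a$ with $|f_a-g_a^+|\le\sqrt{6\gamma}=1/(2q)$. By Eq. 2, the imbalance of $f$ at any node is less than 1. It is an integer, so it is zero. □

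### 3.3 From step functions to binary rows

*Proof of Proposition 3.1* Rescale the range to $(0,1]$ and divide all values by $4q^2D$. We keep the names $x$, $\kappa$ and $\gamma$ for the rescaled objects. Now $0\le x\le1$, and $1/\gamma$ is still polynomially bounded. Define

$$m=\lceil11k/\gamma\rceil^2,\qquad \Phi_i=m\int_0^{i/m}x,\qquad X_i=\lfloor\Phi_i\rfloor-\lfloor\Phi_{i-1}\rfloor\in\{0,1\}.$$

Also set $c_0=\|X\|^2-m\int x^2$ and $\theta=c_0+m(\kappa+\gamma)+6k\sqrt m$. All of these are computable in polynomial time.

Let $Z=WS$ be a decomposition with all $|Z_i|\le\sqrt m$. Let $\bar z$ be the fit equal to $Z_i$ on $((i-1)/m,i/m]$. The row $Z$ has fewer than $2k$ constant runs. On each run, the sum of $X$ differs from $m$ times the integral of $x$ by less than 1. Expanding the squares gives

$$\Big|\,\|X-Z\|^2-c_0-m\int(x-\bar z)^2\Big|=2\,\Big|\langle X,Z\rangle-m\int x\bar z\Big|\le4k\sqrt m.\tag{3}$$

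Suppose that $G$ has an $h$-clique. Take the fit $z$ given by Lemmas 3.1 and 3.3, and let $Z_i=z(i/m)$. This is a decomposition with $k$ components. The functions $z$ and $\bar z$ take values in $[0,1]$ and differ on a set of measure at most $2k/m$. Hence $\bar z$ costs at most $\kappa+\gamma+2k/m$, and Eq. 3 gives $\mathrm{OPT}\le\theta$.

Suppose that $G$ has no $h$-clique. An optimal $Z$ is a projection of $X$, so $|Z_i|\le\|X\|\le\sqrt m$. By Lemmas 3.1 and 3.4, $\bar z$ costs more than $\kappa+2\gamma$. Equation 3 gives $\mathrm{OPT}\ge\theta+m\gamma-10k\sqrt m\ge\theta+1$. □

**Corollary 3.1** *Even for a single binary row, no algorithm finds a $(1+\epsilon)$-approximation in $f(k)(m/\epsilon)^{\mathcal O(1)}$ time for a computable $f$, unless $\mathbf{FPT}=\mathbf{W[1]}$.*

*Proof* Since $\mathrm{OPT}\le m$, the choice $\epsilon=1/(2m)$ separates the two cases of Proposition 3.1. □

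## 4 The exponent of exact algorithms

The previous reduction uses $\Theta(h^2)$ intervals for a clique of size $h$. If $X$ may have many rows, then every end point can encode its own vertex.

**Proposition 4.1** *Given $G$ and $k\ge2$, one can compute with $k^{\mathcal O(1)}N^2$ operations a rational $\theta$ and an $m\times m$ integer matrix $X$, where $m\in\mathcal O(k^5N)$ and the entries are $\mathcal O(m^5)$ in absolute value. If $G$ has a $(2k-2)$-clique, then $\mathrm{OPT}\le\theta$. Otherwise $\mathrm{OPT}\ge\theta+1$.*

*Proof* Let $L=4K^4N$. Arrange the columns into $K+1$ long blocks of $L$ columns, separated by $K$ short blocks of $N-1$ columns. Then $L\le m\le2KL$. The $k$ odd-numbered long blocks together form the *background*. The other $k-1$ long blocks are *islands*. The background and the islands are the $k$ *classes*.

Each short block has $N$ positions, including its two borders. Label them with the vertices of $G$. Let $s(p)=1$ if the block of position $p$ immediately precedes an island, and $s(p)=-1$ otherwise. Two positions of different short blocks *conflict* if their labels are equal or nonadjacent. Define the $(m-1)\times(m-1)$ matrix $B$ by $B_{pp'}=s(p)s(p')$ for conflicting positions, and $B_{pp'}=0$ otherwise.

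Let $(\Delta z)_p=z_{p+1}-z_p$. Let $Q$ be the Laplacian of a graph consisting of one path through the columns of each class. Set

$$H=mQ+\Delta^T(KI+B)\Delta,\qquad \tau=\frac{K^2(1+1/k)}{L}.$$

Note that $\tau+1/m\le3K^2/L\le1/(K^2N)$.

Let $S$ be a C1P matrix with row space $V$ and projection $P$. For $z\in V$, the vector $u=\Delta z$ has at most $K$ nonzero entries, so $|u^TBu|\le(K-1)\|u\|^2$. In particular, $z^THz\ge0$ on $V$. Extending any unit vector $z\in V$ to an orthonormal basis of $V$, we obtain

$$\operatorname{tr}(HP)\ge z^THz\ge m\,z^TQz+\|\Delta z\|^2.\tag{4}$$

Call $S$ *regular* if its intervals avoid the background and each contains a different island. We claim that if $S$ has rank $k$ and $\operatorname{tr}(HP)<\tau+1/m$, then $S$ is regular.

First, every row of $S$ is constant on every class. Otherwise the normalized row gives $\operatorname{tr}(HP)\ge1$ in Eq. 4.

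Second, no unit vector $z\in V$ vanishes on all classes. Such a vector has $z_1=0$ and an entry of absolute value at least $(KN)^{-1/2}$. This gives $\|\Delta z\|^2\ge\|\Delta z\|_1^2/K\ge1/(K^2N)$, contradicting Eq. 4.

Restriction to the classes thus maps $V$ onto $\mathbb R^k$. An interval meeting the background would contain columns $1$ and $m$ and repeat the first row, which the rank excludes. So each interval contains at most one island. By surjectivity, each island lies in some interval. The claim follows.

Now let $S$ be regular. Let $\ell_1,\dots,\ell_{k-1}$ be the lengths of its intervals, and let $\ell_0$ be the number of remaining columns. The indicators of these $k$ sets form an orthogonal basis of $V$, so

$$\operatorname{tr}(HP)=\sum_{a=1}^{k-1}\frac{2K}{\ell_a}+\frac{K^2}{\ell_0}+\pi.$$

Here each conflicting pair of end points contributes $2/\ell_0$ to $\pi$, and a further $2/\ell_a$ if both belong to interval $a$. Thus $\pi=0$ if the $K$ labels form a clique, and $\pi\ge2/m$ otherwise.

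The ratios $\ell_a/L$ and $\ell_0/(kL)$ lie in $[1,1+2N/L]$. Moreover, $2N\tau/L\le1/(K^2L)\le1/m$. The terms other than $\pi$ therefore sum to a number in $[\tau-1/m,\tau]$. We conclude that a clique gives a matrix $S$ of rank $k$ with $\operatorname{tr}(HP)\le\tau$. Without a clique, every $S$ of rank $k$ has $\operatorname{tr}(HP)\ge\tau+1/m$.

Finally, let $\nu=\|H\|_F^2\ge1$, $c=m\nu$, and $X=cI-H$. By Eq. 1, the cost of $S$ is

$$\|X\|_F^2-c^2\operatorname{rank}S+2c\operatorname{tr}(HP)-\operatorname{tr}(H^2P),$$

where $0\le\operatorname{tr}(H^2P)\le\nu$. Put $\theta=\|X\|_F^2-c^2k+2c\tau$. A clique gives cost at most $\theta$. Without a clique, rank $k$ gives cost at least $\theta+2c/m-\nu\ge\theta+1$. A smaller rank gives cost at least $\theta+c^2-2c\tau-\nu\ge\theta+1$. □

**Corollary 4.1** *If, for a fixed $k$ and $\alpha\ge2$, Dcmp on $m\times m$ matrices can be solved in $\mathcal O(m^\alpha)$ time, then $(2k-2)$-cliques can be detected in $\mathcal O(N^\alpha)$ time. A $(1+\epsilon)$-approximation in $f(k)(nm/\epsilon)^{o(k)}$ time would solve Clique in $f'(h)N^{o(h)}$ time for some $f'$.*

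*Proof* The first statement is immediate. For the second, make $h$ even by adding a universal vertex if needed, and use $1/\epsilon=2\|X\|_F^2\in m^{\mathcal O(1)}$. □

Any polynomial improvement over enumeration for Dcmp must therefore also beat enumeration for Clique. Fast matrix multiplication does beat the latter (Nešetřil and Poljak 1985), so the corollary does not say that the exponent $2k-2$ is optimal.

## 5 Linear-time approximation scheme

A *block* is an interval of columns. Its *error* is the sum of the squared distances from its columns in $X$ to their mean. We first partition the columns into a few blocks of small error, using the merging procedure of Acharya et al. (2015).

**Algorithm 1:** Coarsen$(X,b)$, where $b>K$.

```
make each column a block;
while there are more than 4b blocks do
    group consecutive blocks into disjoint pairs, leaving out at most one;
    mark the b pairs whose unions have the largest errors;
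    merge every unmarked pair;
```

**Lemma 5.1** *Coarsen runs in $\mathcal O(nm)$ time. Every returned block has error at most $\mathrm{OPT}/(b-K)$.*

*Proof* Single columns have no error. In any round, at least $b-K$ marked unions have no breakpoint of a fixed optimal solution in their interior. That solution is constant on each of these unions, and so pays at least its error. Hence some marked union has error at most $\mathrm{OPT}/(b-K)$, and so does every unmarked one.

For each block, store its length, the sum of its columns, and the sum of their squared norms. With linear-time selection, a round with $M$ blocks takes $\mathcal O(nM)$ time. It performs $\lfloor M/2\rfloor-b\ge(M-1)/4$ merges, so $M$ decreases geometrically. □

**Lemma 5.2** *Let $b=K+\lceil36K/\epsilon^2\rceil$. There is a decomposition of cost at most $(1+\epsilon)\mathrm{OPT}$ whose intervals are unions of blocks returned by Coarsen$(X,b)$.*

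*Proof* Let $Z=WS$ be optimal. Let $Y$ be obtained from $X$ by replacing each column with the mean of its block. In each block, choose a column $t$ for which $Z_{\cdot t}$ is closest to that mean, and replace all columns of $S$ in the block by $S_{\cdot t}$. The chosen columns appear in increasing order, so the resulting $S'$ is a C1P matrix. Put $Z'=WS'$.

The matrices $Z$ and $Z'$ differ in at most $K$ blocks. Let $\|\cdot\|_*$ be the Frobenius norm restricted to these blocks. By construction $\|Y-Z'\|_*\le\|Y-Z\|_*$, and hence

$$\|X-Z'\|_*\le\|X-Y\|_*+\|Y-Z\|_*\le\|X-Z\|_*+2\|X-Y\|_*.$$

Lemma 5.1 gives $2\|X-Y\|_*\le2\sqrt{K\,\mathrm{OPT}/(b-K)}\le(\epsilon/3)\sqrt{\mathrm{OPT}}$. The other columns are unchanged, so $\|X-Z'\|_F\le(1+\epsilon/3)\sqrt{\mathrm{OPT}}$. Squaring proves the claim. □

**Proposition 5.1** *A $(1+\epsilon)$-approximation for Dcmp can be found deterministically in $\mathcal O(nm+nk^2/\epsilon^4)+(Ck/\epsilon^4)^k$ time.*

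*Proof* Run Coarsen with $b$ as in Lemma 5.2, and let $M=4b\in\mathcal O(k/\epsilon^2)$. Compute the prefix sums of the columns at the block borders, and tabulate their inner products in $\mathcal O(nM^2)$ time.

There are at most $M^2$ intervals made of blocks. Enumerate the at most $(eM^2/(k-1))^{k-1}$ sets of up to $k-1$ such intervals. For each set, the entries of $SS^T$ are lengths of intersections, and the entries of $SX^TXS^T$ come from the table. Equation 1 can thus be evaluated in $\mathcal O(k^3)$ time, after dropping dependent rows. Keep the best $S$, and compute its $W$ in $\mathcal O(nk^2+k^3)$ time. Lemma 5.2 gives the guarantee. □

## 6 Single-exponential algorithm for few rows

The factor $k^k$ in Proposition 5.1 comes from pairing the end points. The end points themselves can be chosen in only $(4eb/K)^K\le(C/\epsilon)^{4k}$ ways. We now remove this factor for a fixed number of rows.

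Fix at most $K$ block borders. They split the columns into $s\le2k-1$ segments with lengths $\ell_j$ and means $\mu_j\in\mathbb R^n$. A matrix with value $z_j$ on segment $j$ costs the total error of the segments plus

$$E(z)=\sum_{j=1}^s\ell_j\|z_j-\mu_j\|^2.$$

Call $z$ *feasible* if it comes from a decomposition whose intervals are unions of segments. Let $E^*$ be the minimum of $E$ over feasible $z$.

### 6.1 Decompositions as circulations

Number the segment borders $0,\dots,s$ and identify $s$ with $0$. View segment $j$ as an arc from border $j-1$ to border $j$, so that the segments form a directed cycle. For a partition $\Pi$ of the borders, let $\Gamma_\Pi$ be the connected multigraph obtained by merging each part into one node. Its space of real circulations has dimension $s-|\Pi|+1$.

**Lemma 6.1** *The sequence $z$ is feasible if and only if it is an $\mathbb R^n$-valued circulation of some $\Gamma_\Pi$ with $s-|\Pi|+1\le k$.*

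*Proof* For $v\in\mathbb R^s$, let $(\partial v)_j=v_{j+1}-v_j$, with cyclic indices. The kernel of $\partial$ consists of the constant vectors. The interval between borders $i<j$ is mapped to $e_i-e_j$.

Regard the intervals of $S$ as at most $k-1$ edges between borders, and let $\Pi$ be the set of connected components. Then $|\Pi|\ge s-k+1$. A vector $v$ lies in the row space of $S$ exactly when $\partial v$ sums to zero on each component, that is, when $v$ is a circulation of $\Gamma_\Pi$. Conversely, given $\Pi$, connect each part by a tree. This uses $s-|\Pi|\le k-1$ intervals. □

A *guess* consists of a set $T\subseteq[s]$ with $s-|T|\le k$, and values $z_j$ for $j\notin T$. A *completion* is a circulation that agrees with these values, in some $\Gamma_\Pi$ that has $T$ as a spanning tree. Since then $|\Pi|=|T|+1$, every completion is feasible.

**Lemma 6.2** *In $\mathcal O(9^s+2^ssn)$ time, we can find a completion of a guess that minimizes $E$, together with its partition, or report that none exists.*

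*Proof* Call a set $J$ of borders *admissible* if $0\notin J$ and exactly one arc of $T$ has exactly one end in $J$. This arc $j(J)$ is the *label* of $J$. Requiring zero net flow into $J$ determines the value $z_{j(J)}$ from the guess. Let $c(J)$ be the term of $E$ for this value.

Suppose that $T$ is a spanning tree of $\Gamma_\Pi$, and root it at the part containing $0$. The union of the parts below an arc $j\in T$ is admissible with label $j$. These sets are *laminar*: any two are nested or disjoint. The guess extends uniquely to a circulation of $\Gamma_\Pi$, and the tree arcs contribute $\sum_Jc(J)$ to $E$.

Conversely, take a laminar family of admissible sets that uses each label in $T$ once. Give each member $J$ the part obtained by removing all smaller members from $J$. Let the uncovered borders form the root part. The arc $j(J)$ crosses no member other than $J$. It therefore joins the part of $J$ to the part of the smallest member strictly containing $J$, or to the root part if there is none. All parts are thus nonempty, and $T$ is a spanning tree whose subtrees give the chosen family.

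It remains to find the cheapest such family. Let $Q[J,A]$ be the least total cost of a laminar family of admissible subsets of $J$ whose labels are exactly $A\subseteq T$, each used once. Then $Q[J,\emptyset]=0$. For $A\ne\emptyset$, the value $Q[J,A]$ is the smallest of the following, or $\infty$ if no case applies:

$$c(J)+Q[J,A\setminus\{j(J)\}],\quad\text{if $J$ is admissible and } j(J)\in A;$$

$$Q[J',A']+Q[J\setminus J',A\setminus A'],\quad\text{for }\emptyset\ne J'\subsetneq J\text{ and } A'\subseteq A.$$

Each expression describes a valid family. An optimal family either contains $J$, or is split by taking $J'$ to be one of its maximal members. This proves the recurrence. There are $\mathcal O(9^s)$ transitions, and we recover the answer by backtracking from $Q[\{1,\dots,s-1\},T]$. □

### 6.2 Finding a good guess

Next we show that a small set of guesses suffices, even though the segment lengths may differ greatly.

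**Lemma 6.3** *There are a set $T$ with $s-|T|\le k$, and integers $i_j\ge0$ for $j\notin T$ with $\sum i_j\le3s$, such that the following hold.*

*(a) The guess $z_j=\mu_j$, $j\notin T$, has a completion with $E\le4^sE^*$.*

*(b) For every $\delta>0$, some guess with $\sqrt{\ell_j}(z_j-\mu_j)\in\delta2^{-i_j}\mathbb Z^n$, $j\notin T$, has a completion with $E\le E^*+ns\delta^2/4$.*

*Proof* Let $z^*$ attain $E^*$, and let $\Pi$ be given by Lemma 6.1. Scale coordinate $j$ by $\sqrt{\ell_j}$, so that $E$ becomes a squared Euclidean distance. Let $V_r$ be the scaled circulation space of $\Gamma_\Pi$, where $r\le k$ is its dimension. Each row of $z^*$ is the projection of the corresponding row of $\mu$ onto $V_r$.

For $d=r,\dots,1$, let $P_d$ be the projection onto $V_d$. Its trace is $d$, so there is an index $j=j_d$ with $(P_d)_{jj}\ge d/s$. Define

$$v_d=P_de_j/(P_d)_{jj},\qquad V_{d-1}=\{v\in V_d\mid \langle v,e_j\rangle=0\}.$$

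The vector $v_d$ has value 1 at coordinate $j_d$, satisfies $\|v_d\|^2\le s/d$, and is orthogonal to $V_{d-1}$.

Let $T=[s]\setminus\{j_1,\dots,j_r\}$. This set has $|\Pi|-1$ arcs and supports no nonzero circulation, so it is a spanning tree of $\Gamma_\Pi$. Set $i_{j_d}=\lceil\log_2(s/d)\rceil$. These numbers sum to at most $s+\log_2(s^s/s!)\le3s$.

Starting from a row of $z^*$, add a multiple $t_dv_d$ for $d=r,\dots,1$. Step $d$ can give coordinate $j_d$ any value, and later steps do not change it. By orthogonality, the step increases the squared distance to the row of $\mu$ by $t_d^2\|v_d\|^2\le t_d^2s/d$.

For (a), make coordinate $j_d$ agree with $\mu$. Then $t_d^2$ is at most the current squared distance. In total, the squared distance grows by a factor of at most $\prod_{d=1}^r(1+s/d)=\binom{s+r}{r}\le4^s$.

For (b), move coordinate $j_d$ to the nearest allowed value. Then $|t_d|\le\delta d/(2s)$, so the step adds at most $\delta^2/4$. There are at most $ns$ steps over all rows. □

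**Proposition 6.1** *A $(1+\epsilon)$-approximation for Dcmp can be found deterministically in $\mathcal O(nm)+(C/\epsilon)^{(n+4)k}$ time.*

*Proof* Run Coarsen as in Lemma 5.2. Process each choice of at most $K$ block borders as follows.

First try every $T$ with the guess $z_j=\mu_j$, and let $E_0$ be the best value found by Lemma 6.2. Lemma 6.3(a) gives $E^*\le E_0\le4^sE^*$. If $E_0=0$, this choice is solved exactly.

Otherwise, try each $\rho\in\{2^{-i}\sqrt{E_0}\mid i=0,\dots,s\}$, and set $\delta=\epsilon\rho/\sqrt{ns}$. One of these values satisfies $\sqrt{E^*}\le\rho\le2\sqrt{E^*}$. For this value, Lemma 6.3(b) gives a guess having a completion with

$$E\le(1+\epsilon^2)E^*\le2\rho^2.$$

Consider the at most $nk$ entries of the vectors $\sqrt{\ell_j}(z_j-\mu_j)/\delta$, $j\notin T$, of that guess. By the Cauchy–Schwarz inequality, their absolute values sum to at most $\sqrt{nk}\sqrt{2ns}/\epsilon\le2nk/\epsilon$. We therefore encounter the guess by enumerating

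- at most $2^s$ sets $T$ and $16^s$ exponent vectors $(i_j)$;
- at most $2^{nk}$ sign patterns;
- at most $\binom{nk+\lfloor2nk/\epsilon\rfloor}{nk}\le(3e/\epsilon)^{nk}$ integer parts of the absolute values;
- at most $2^{3sn}$ fractional parts.

This makes $(C/\epsilon)^{nk}$ guesses for each of the $(C/\epsilon)^{4k}$ choices of borders. Complete each guess with Lemma 6.2, and keep the one with the smallest total cost. Lemma 6.1 turns its partition into $S$, and $W$ is computed from the block sums.

By Lemma 5.2, the cost is at most $(1+\epsilon)^2\mathrm{OPT}$. Running the algorithm with $\epsilon/3$ proves the claim. □

For a single time series, the running time is $\mathcal O(m)+(C/\epsilon)^{5k}$. For fixed $\epsilon$, this is polynomial even when $k\in\mathcal O(\log m)$.

## 7 Related work

The closest work is by Tatti (2023), whose Proposition 3.1 we strengthen. His inapproximability result shows that the running times of our schemes cannot be polynomial in $k$, unless $\mathbf P=\mathbf{NP}$. His algorithm GEst has a $(1+\epsilon)$ guarantee for the update of one interval, whereas our guarantee concerns the whole decomposition. His finer lower bounds assume the Strong Exponential Time Hypothesis. Subexponential algorithms for 3-SAT have since been reported (see Molter 2026), and none of our results uses an exponential time hypothesis.

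Writing a vector exactly as a sum of few weighted intervals was studied by Bansal et al. (2011) and Bredereck et al. (2015). This problem is **NP**-hard, but it is fixed-parameter tractable in the number of intervals, because the jumps of the vector give the candidate end points. For a binary vector it is trivial. Proposition 3.1 shows that both of these positive facts fail under least-squares error.

The encoding of vertices in Lemma 3.1 is a standard use of Sidon sets (Erdős and Turán 1941) and non-averaging sets (Behrend 1946). Similar encodings were used for $k$-SUM by Abboud et al. (2014) and for flow problems by Bodlaender and Szilágyi (2024). Our contribution in Sect. 3 is to enforce the lists and the conservation laws through a single least-squares objective.

Algorithm 1 and the argument of Lemma 5.1 are due to Acharya et al. (2015), who used them for histograms. Partitions into blocks of small error also underlie the segmentation coresets of Rosman et al. (2014). Lemma 5.2 adds that end points can be moved to block borders without losing the C1P structure. The rounding in Lemma 6.3 follows the nearest-plane method of Babai (1986).

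Approximation schemes based on sampling and guessing are known for other constrained factorizations (Fomin et al. 2018; Ban et al. 2019; Bhaskara et al. 2025). In our setting, the column order allows deterministic algorithms that are polynomial in $1/\epsilon$ for each fixed $k$.

## 8 Concluding remarks

Exact column-coherent decomposition is **W[1]**-hard already for one binary row. On the other hand, for fixed $k$ and $\epsilon$, every matrix can be decomposed within a factor $1+\epsilon$ of the optimum in linear time. Corollaries 3.1 and 4.1 explain why $k$ appears in the exponent of $1/\epsilon$. The results are theoretical, and we have not optimized the constants.

Two questions remain. The first is whether a constant-factor approximation is possible in $2^{\mathcal O(k)}(nm)^{\mathcal O(1)}$ time for an arbitrary number of rows. The second is whether fast matrix multiplication lowers the exact exponent $2k-2$, as it does for Clique.
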